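\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\overset{\mathcal D}{\longrightarrow}}

\title{Transfer of limit theorems from independent to long-range dependent data using predictive densities}
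\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary ergodic time series whose one-step predictive distribution has a density with respect to the marginal distribution. We assume a second moment for this density and a Lindeberg condition for its partial sums. We then couple the series with an independent sample. Over any countable $L^2$-bounded class with finite envelope, the supremum of a compensated empirical process lies, up to $o_P(\sqrt n)$, between the suprema for $(1-o(1))n$ and $(1+o(1))n$ independent observations. No mixing or entropy condition is used. As a consequence, one non-central limit theorem in $L^2$ yields a necessary and sufficient condition for the non-central limit theorem in every separable Banach space. The coupling also reduces degenerate $U$-statistics of any order, with merely square integrable kernels, to linear statistics.

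For non-deterministic long-range dependent Gaussian processes, the non-central limit theorem with index $H$ holds for all square integrable functions with values in a space of type greater than $1/H$. It fails if the supremal type is less than $1/H$. For non-Gaussian linear processes with long memory and regular innovation density, the remainder of the Ho--Hsing expansion converges uniformly over a bounded countable class if and only if the class is Donsker. As an application, we treat the distance covariance of two independent linear processes whose innovations have exponential tails.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be consecutive observations of a stationary process with marginal law $P$, and let $X_1^*,X_2^*,\dots$ be independent with the same law. We ask how the limit theory of the independent sample can be carried over to the time series when the latter has long memory. We consider two kinds of statistics: sums with values in a normed space, which include empirical processes, and $U$-statistics.

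The question arises in the work of Betken and Dehling \cite{BD} on tests for independence of two long-range dependent (LRD) series. The empirical distance covariance is both a $V$-statistic and a squared norm. No general theory of $V$-statistics was available for LRD data, so they took the second view and proved a non-central limit theorem for subordinated Gaussian processes with values in an $L^2$-space. Their proof uses the orthogonality of Hermite polynomials inside the norm. It therefore needs a Hilbert norm and Gaussian data.

For real-valued functions of Gaussian processes, the limit theory is due to Dobrushin and Major \cite{DM}, Taqqu \cite{T} and Breuer and Major \cite{BM}. A Hilbert space version of the last result is given in \cite{DZ}. Dehling and Taqqu \cite{DT} treat the empirical distribution function. Arcones \cite{A} and Buchsteiner \cite{Bu} admit function classes that satisfy bracketing conditions. For linear processes, Ho and Hsing \cite{HH} expand the empirical distribution function to any order, and Wu \cite{W} obtains weighted versions by splitting it into a martingale and a smooth part. Function-indexed martingales are studied under entropy conditions in \cite{Le,N}. The results on $U$-statistics of LRD data in \cite{DT,LL,BZ} require kernels of locally bounded variation or other regularity. For independent data, square integrability of the kernel is enough \cite{RV,DyM}.

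We show that these restrictions on the functions can be replaced by one condition on the process. It concerns the partial sums $S_n$ of the centered predictive densities. Under this condition, the serial dependence enters through the single Hilbert space-valued sequence $S_n$, and what remains can be compared, from above and from below, with an independent sample. The conditions that we obtain on function classes and Banach space-valued functions are thus necessary as well as sufficient. The argument uses no particular time series model.

Our starting point is a known time change that turns a marked point process into a Poisson process; see Meyer \cite{Me} and Vere-Jones and Schoenberg \cite{VS}. Popov and Teixeira \cite{PT} develop it as the method of soft local times, in order to include the range of one process in that of another. Inclusion alone does not suffice here, since long memory leaves far more than $\sqrt n$ points unmatched. We use in addition that, after a negligible modification, the compensated sums of the time series are \emph{conditional expectations} of Poisson integrals. This applies to every norm and to multiple sums of every order.

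Section \ref{s:notation} introduces the condition, and Section \ref{s:main} states the general theorems. Section \ref{s:banach} contains the non-central limit theorem in Banach spaces and its Gaussian case. Section \ref{s:linear} deals with linear processes and distance covariance. Section \ref{s:outline} collects the auxiliary results. All proofs are in the appendix.

\section{Main results}

\subsection{Notation and outline of the approach}\label{s:notation}

Let $(X_j)_{j\in\mathbb Z}$ take values in a standard Borel space $\cX$ and be adapted to a filtration $(\cG_j)$. We assume that $X_j=X_0\circ\theta^j$ and $\cG_j=\theta^{-j}\cG_0$ for an invertible ergodic measure-preserving map $\theta$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$, $\ip fg=\int fg\,dP$, and $L^2_0(P)$ for the centered elements of $L^2(P)$.

Throughout, the conditional law of $X_j$ given $\cG_{j-1}$ is assumed to have a density $p_j$ with respect to $P$. We choose these \emph{predictive densities} stationary and jointly measurable. For centered $f$ put
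\[
S_n=\sum_{j=1}^n(p_j-1),\qquad M_n(f)=\sum_{j=1}^n\big(f(X_j)-\ip f{p_j}\big),\qquad M_n^*(f)=\sum_{j=1}^nf(X_j^*).
\]
Then
\begin{equation}\label{e:dec}
\sum_{j=1}^nf(X_j)=M_n(f)+\ip f{S_n}.
\end{equation}
A limit theorem for $S_n$ in $L^2(P)$ describes the last term uniformly over the whole unit ball of $L^2(P)$. The complexity of a function class therefore matters only for the martingale $M_n$, which we compare with $M_n^*$.

\begin{assumption}[with $q\in\{1,2\}$]\label{a:1}
The function $s(x)=(\E p_1(x)^2)^{1/2}$ belongs to $L^q(P)$, and
\begin{equation}\label{e:lind}
\big\|S_n1_{\{|S_n|>\delta n\}}\big\|_q=o_P(\sqrt n)\qquad\text{for every }\delta>0.
\end{equation}
\end{assumption}

The case $q=1$ is the weaker one and serves for bounded functions. The Lindeberg condition \eqref{e:lind} allows $S_n$ to be much larger than $\sqrt n$. For instance, suppose that $P$ has full support in a compact metric space and that $p_1$ is continuous with $\E\sup_xp_1(x)^2<\infty$. The ergodic theorem in $C(\cX)$ gives $\sup_x|S_n(x)|=o(n)$ almost surely. Assumption \ref{a:1} then holds with $q=2$, however long the memory is. Gaussian and linear processes are treated in Sections \ref{s:banach} and \ref{s:linear}.

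A countable class $\cF$ of centered functions is called \emph{$1$-admissible} if $\sup_{f,x}|f(x)|\le C$ for some $C$. It is called \emph{$2$-admissible} if $\sup_f\|f\|_2\le C$ and $\sup_f|f(x)|<\infty$ for every $x$. For a sequence of classes we require a common $C$. We write $\|z\|_\cF=\sup_{f\in\cF}|z(f)|$. Weak convergence in $\ell^\infty(\cF)$ always means convergence to a tight limit, and $\cF$ is \emph{Donsker} if $M_n^*/\sqrt n$ converges weakly.

\subsection{Main theorems}\label{s:main}

Let $e_1,e_2,\dots$ be independent standard exponential variables, independent of all $\cG_j$, and set
\[
\Gamma_n=\sum_{j=1}^n(e_j-1)p_j .
\]

\begin{theorem}\label{t:sandwich}
Let Assumption \ref{a:1} hold. Then $\Gamma_n/\sqrt n$ is tight in $L^q(P)$. There are integers $n_-\le n\le n_+$ with $n_\pm/n\to1$ and, for each $n$, a coupling of the series and $\Gamma_n$ with $(X_j^*)_{j\ge1}$ that has the following properties.
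\begin{itemize}
\item[(i)] For every $q$-admissible sequence of classes $\cF_n$,
\[
\|M^*_{n_-}\|_{\cF_n}-o_P(\sqrt n)\le\sup_{f\in\cF_n}\Big|\sum_{j=1}^nf(X_j)-\ip f{S_n+\Gamma_n}\Big|\le\|M^*_{n_+}\|_{\cF_n}+o_P(\sqrt n).
\]
\item[(ii)] If $q=2$, then with probability tending to one, as multisets,
\[
\{X^*_1,\dots,X^*_{n_-}\}\subset\{X_1,\dots,X_n\}\subset\{X^*_1,\dots,X^*_{n_+}\}.
\]
\end{itemize}
\end{theorem}

Both inequalities have constant one. The classes may vary with $n$, and the coupling does not depend on them. For a fixed class we obtain two equivalences.

\begin{theorem}\label{t:donsker}
Let Assumption \ref{a:1} hold and let $\cF$ be $q$-admissible.
\begin{itemize}
\item[(i)] $M_n/\sqrt n$ converges weakly in $\ell^\infty(\cF)$ if and only if $\cF$ is Donsker. The limit is centered Gaussian with covariance $\E\Cov(f(X_1),g(X_1)\mid\cG_0)$.
\item[(ii)] Let $b_n$ be regularly varying with $b_n/\sqrt n\to\infty$. Then $\|M_n\|_\cF=o_P(b_n)$ if and only if $\|M_n^*\|_\cF=o_P(b_n)$.
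\end{itemize}
\end{theorem}

Condition \eqref{e:lind} cannot be omitted from this theorem.

\begin{proposition}\label{p:counter}
There are a stationary ergodic series with $s\in L^2(P)$ and a $1$-admissible Donsker class $\cF$ for which $\|M_n\|_\cF/\sqrt n$ is not bounded in probability.
\end{proposition}

We turn to $U$-statistics. For a measurable kernel $f\in L^2(P^m)$, not necessarily symmetric, let
\[
U_n(f)=\sum_{\substack{1\le j_1,\dots,j_m\le n\\ \text{distinct}}}f(X_{j_1},\dots,X_{j_m}).
\]
Hoeffding's decomposition reduces the problem to kernels that are centered in each variable. Under long memory, different directions of $L^2_0(P)$ need different normalizations. We therefore allow one subspace for each variable.

\begin{theorem}\label{t:U}
Let Assumption \ref{a:1} hold with $q=2$. For $i=1,\dots,m$, let $Q_i$ be the orthogonal projection onto a closed subspace $\cH_i\subset L^2_0(P)$, and assume that $\|Q_iS_n\|_2=O_P(b_{n,i})$ with $b_{n,i}\ge\sqrt n$. Put $\bar b_n=\prod_ib_{n,i}$, and let $\cH=\cH_1\otimes\dots\otimes\cH_m$ be the Hilbert tensor product.
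\begin{itemize}
\item[(i)] It holds that
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{f\in\cH,\ \|f\|_2\le1}\PP\big(|U_n(f)|>t\,\bar b_n\big)=0 .
\]
\item[(ii)] Assume further that, for each $i$, either $b_{n,i}=\sqrt n$ or $b_{n,i}/\sqrt n\to\infty$, and that
\[
b_{n,i}^{-1}\sum_{j=1}^nh(X_j)\dto W_i(h),
\]
jointly for any finitely many pairs $(i,h)$ with $h\in\cH_i$. Then $U_n(f)/\bar b_n\dto I(f)$ for every $f\in\cH$. Here $I$ is the unique linear map that is continuous in probability and satisfies
\[
I(h_1\otimes\dots\otimes h_m)=\sum_\pi(-1)^{|\pi|}\prod_{\{i,k\}\in\pi}\ip{h_i}{h_k}\prod_{i\text{ unpaired}}W_i(h_i),
\]
where $\pi$ runs over all collections of disjoint pairs from $\{i:b_{n,i}=\sqrt n\}$.
\end{itemize}
\end{theorem}

\begin{remark}
The kernel has to be square integrable only under the product measure $P^m$. It may be nowhere continuous, and $f(X_{j_1},\dots,X_{j_m})$ need not have a finite variance.
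\end{remark}

\subsection{A non-central limit theorem for Banach space-valued LRD processes}\label{s:banach}

Let $B$ be a separable Banach space. We call $G:\cX\to B$ \emph{weakly square integrable} if it is Bochner integrable and $\ell\circ G\in L^2(P)$ for all $\ell\in B^*$. By the closed graph theorem, $\|\ell\circ G\|_2\le C\|\ell\|$. Hence $u\mapsto\int uG\,dP$ extends from bounded $u$ to a bounded operator $T_G:L^2(P)\to B$.

\begin{theorem}\label{t:banach}
Let Assumption \ref{a:1} hold with $q=2$, and let $b_n$ be regularly varying with $b_n/\sqrt n\to\infty$. Let $Q$ be the projection onto a closed subspace $\cH\subset L^2_0(P)$, and assume that $QS_n/b_n\dto Z$ in $\cH$. Let $G$ be weakly square integrable with $\ell\circ G\in\cH$ for all $\ell\in B^*$. Then $b_n^{-1}\sum_{j\le n}G(X_j)$ converges in distribution in $B$ if and only if
\begin{equation}\label{e:wlln}
b_n^{-1}\sum_{j=1}^nG(X_j^*)\longrightarrow0\quad\text{in probability}.
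\end{equation}
In that case the limit is $T_GZ$.
\end{theorem}

We apply this first to Gaussian data, with their natural filtration. We call a Gaussian process \emph{non-deterministic} if its one-step prediction error has a non-singular covariance matrix.

\begin{proposition}\label{p:gauss}
Let $(X_j)$ be a non-deterministic stationary Gaussian process with $X_0\sim N(0,I_d)$ and $\sum_k\|\Cov(X_0,X_k)\|^K<\infty$ for some $K$. Then Assumption \ref{a:1} holds with $q=2$.
\end{proposition}

Let $h_k$ be the orthonormal Hermite polynomials. The Hermite rank of a centered $G$ is the least $r$ with $T_Gh_r\ne0$. Recall that $B$ has type $t\in[1,2]$ if $\E\|\sum_jY_j\|^t\le C\sum_j\E\|Y_j\|^t$ for all independent centered $Y_j$. Let $t(B)$ be the supremum of these $t$.

\begin{corollary}\label{c:gauss}
Let $(X_j)$ be a real non-deterministic stationary standard Gaussian process with $\Cov(X_0,X_k)\sim k^{-D}L(k)$, where $D\in(0,1)$ and $L$ is slowly varying. Let $rD<1$, $H=1-rD/2$ and $b_n^2=\Var\sum_{j\le n}h_r(X_j)$. Let $G$ be centered and weakly square integrable with Hermite rank $r$.
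\begin{itemize}
\item[(i)] $b_n^{-1}\sum_{j\le n}G(X_j)$ converges in distribution if and only if \eqref{e:wlln} holds. The limit is $Z_r\,T_Gh_r$, where $Z_r$ is the standard Hermite process of order $r$ and index $H$ at time one.
\item[(ii)] If $t(B)>1/H$, convergence holds if and only if $n\,\PP(\|G(X_1)\|>b_n)\to0$.
\item[(iii)] If $t(B)<1/H$, convergence fails for some $G$ of rank $r$ whose norm has moments of all orders.
\end{itemize}
\end{corollary}

\begin{remark}
(i) The theorem of \cite{BD} concerns $B=L^2$ and assumes $\E\|G(X_1)\|^2<\infty$. For non-deterministic processes, it thus stays true in $L^t$ for $1/H<t<\infty$ and becomes false in $L^t[0,1]$ for $1\le t<1/H$. Non-determinism is not needed in \cite{BD} for that theorem. It follows from the spectral assumption made there for subsampling.

(ii) Theorem \ref{t:U} applies with every $\cH_i$ equal to the closed span of $h_r,h_{r+1},\dots$; see \eqref{e:QS}. It gives $b_n^{-m}U_n(f)\dto\ip f{h_r^{\otimes m}}Z_r^m$ for every square integrable kernel of Hermite rank at least $r$ in each variable.
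\end{remark}

\subsection{Linear processes and distance covariance}\label{s:linear}

\begin{assumption}[with $q\in\{1,2\}$]\label{a:2}
Let $X_j=\sum_{k\ge0}A_k\eps_{j-k}$, where the $\eps_j$ are i.i.d.\ centered vectors in $\R^d$ with density $\psi$. Assume that $A_0=I_d$, that infinitely many $A_k$ are invertible, and that $\|A_k\|=O(k^{-(1+D)/2})$ for some $D\in(0,1)$.
\begin{itemize}
\item If $q=1$: $\psi$ is bounded and weakly differentiable, the score $(\nabla\psi/\psi)(\eps_0)$ has moments of all orders, and $\E|\eps_0|^{4+\kappa}<\infty$ for some $\kappa>d$.
\item If $q=2$: $\log\psi$ is Lipschitz with constant $\lambda$, and $\E e^{\lambda'|\eps_0|}<\infty$ for some $\lambda'>\lambda\sup_{k\ge1}\|A_k\|$.
\end{itemize}
\end{assumption}

Stationary fractionally integrated noise with long memory satisfies the case $q=2$ for Laplace or logistic innovations. It satisfies the case $q=1$ for Student innovations with more than five degrees of freedom.

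We take $\cG_j=\sigma(\eps_i:i\le j)$ and denote the density of $P$ by $\psi_\infty$. Define the tensors
\[
g_r=(-1)^r\frac{\nabla^r\psi_\infty}{\psi_\infty},\qquad y_{j,r}=\sum_{0\le k_1<\dots<k_r}A_{k_1}\eps_{j-k_1}\otimes\dots\otimes A_{k_r}\eps_{j-k_r},\qquad Y_{n,r}=\sum_{j=1}^ny_{j,r},
\]
with $y_{j,0}=1$. Fix $K$ with $(K+1)D>1$. With a dot denoting contraction of tensors, the remainder of the Ho--Hsing expansion is
\[
R_n(f)=\sum_{j=1}^nf(X_j)-\sum_{r=1}^K\ip f{g_r}\cdot Y_{n,r}.
\]

\begin{theorem}\label{t:linear}
Assumption \ref{a:2} implies Assumption \ref{a:1} with the same $q$. Under Assumption \ref{a:2}, the following holds for every $q$-admissible class $\cF$.
\begin{itemize}
\item[(i)] $R_n/\sqrt n$ converges weakly in $\ell^\infty(\cF)$ if and only if $\cF$ is Donsker. The limit is Gaussian.
\item[(ii)] Let $d=1$, $A_k\sim ck^{-(1+D)/2}$ with $c\ne0$, and $b_n^2=\Var\sum_{j\le n}X_j$. Then $b_n^{-1}\sum_{j\le n}f(X_j)$ converges weakly in $\ell^\infty(\cF)$ if and only if $\|M_n^*\|_\cF=o_P(b_n)$. The limit is $\ip f{g_1}Z$ with $Z$ standard normal.
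\end{itemize}
\end{theorem}

Finally, let $X_j=(X_j^{(1)},X_j^{(2)})$. For symmetric kernels $k$ and $l$ write $k_{ij}=k(X_i^{(1)},X_j^{(1)})$ and $l_{ij}=l(X_i^{(2)},X_j^{(2)})$. Let $T_n$ be the average of $k_{ab}(l_{ab}-2l_{ac}+l_{ce})$ over all distinct $a,b,c,e\le n$. For $k(x,y)=l(x,y)=|x-y|$, this is the unbiased version of the empirical distance covariance. The next result shows that the two regimes found in \cite{BD} also occur for non-Gaussian linear processes and arbitrary square integrable kernels.

\begin{corollary}\label{c:dcov}
Let Assumption \ref{a:2} hold with $q=d=2$. Suppose that the coordinates of $\eps_0$ are independent and that $A_k$ is diagonal with $i$-th entry $O(k^{-(1+D_i)/2})$, $D_i\in(0,1)$. Let the kernels $k$ and $l$ be square integrable for two independent copies of $X_0^{(1)}$ and of $X_0^{(2)}$, respectively.
\begin{itemize}
\item[(i)] If $D_1+D_2>1$, then $nT_n$ converges in distribution to a quadratic functional of a Gaussian process.
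\item[(ii)] If $D_1+D_2<1$, then
\[
T_n=\ip k{g^{(1)}\otimes g^{(1)}}\,\ip l{g^{(2)}\otimes g^{(2)}}\,\operatorname{cov}_n^2+o_P(n^{-D_1-D_2}).
\]
Here $\operatorname{cov}_n$ is the empirical covariance of the two series, and $-g^{(i)}$ is the logarithmic derivative of the density of $X_0^{(i)}$.
\end{itemize}
\end{corollary}

\section{Outline of proofs and auxiliary results}\label{s:outline}

Fix $n$. We place the observations in $\cX\times[0,\infty)$, equipped with the measure $\mu=P\otimes du$. Put
\[
\Lambda_j=\sum_{i=1}^je_ip_i,\qquad\Theta=\{(x,u):u\le\Lambda_n(x)\},
\]
so that $\Lambda_n=n+S_n+\Gamma_n$. Let $\Pi'$ be a Poisson process with intensity $\mu$, independent of everything else, and define
\[
\Pi=\sum_{j=1}^n\delta_{(X_j,\Lambda_j(X_j))}+\Pi'|_{\Theta^c}.
\]
The first coordinates of the points of $\Pi$ in $\Theta$ are exactly the observations. The following is the form of the time change of \cite{Me,VS,PT} that we need.

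\begin{proposition}\label{p:poisson}
For every bounded measurable $h$,
\begin{equation}\label{e:exp}
\E\exp\Big(\int_\Theta h\,d\Pi-\int_\Theta(e^h-1)\,d\mu\Big)=1 .
\end{equation}
Moreover, $\Pi$ is a Poisson process with intensity $\mu$.
\end{proposition}

The independent sample is obtained by listing the points of $\Pi$ by increasing height. The Lindeberg condition allows us to confine the boundary of $\Theta$ to a thin strip. Given $\delta_n\in(0,1)$, let $c_\pm=(1\pm\delta_n)n$ and
\[
\Lambda'=\max\{c_-,\min\{\Lambda_n,c_+\}\},\qquad\Theta'=\{u\le\Lambda'(x)\},\qquad\Theta''=\{\Lambda'(x)<u\le c_+\}.
\]
Let $\cA$ be generated by $\cG_n$, $e_1,\dots,e_n$ and $\Pi'|_{\Theta'}$. Then $\Lambda'$ and $\Pi|_{\Theta'}$ are $\cA$-measurable. Since $\Theta''$ is disjoint from both $\Theta$ and $\Theta'$,
\begin{equation}\label{e:cond}
\text{given $\cA$, the restriction of $\Pi$ to $\Theta''$ is Poisson with intensity $\mu$.}
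\end{equation}

\begin{proposition}\label{p:strip}
Under Assumption \ref{a:1}, $\Gamma_n/\sqrt n$ is tight in $L^q(P)$. There is a sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ such that $\|\Lambda_n-\Lambda'\|_q=o_P(\sqrt n)$ and $\Pi(\Theta\triangle\Theta')=o_P(\sqrt n)$. If $q=2$, then moreover $\PP(\Pi(\Theta\triangle\Theta')=0)\to1$.
\end{proposition}

To prove Theorem \ref{t:sandwich}, we choose a function that nearly attains the supremum \emph{before} revealing the points in $\Theta''$. These points then act on one function only. By \eqref{e:cond}, their contribution is $O_P(\sqrt{\delta_nn})$, whatever the size of the class.

For $U$-statistics, let $\eta$ be the projection of $\Pi|_{\Theta'}$ to $\cX$ and let $\nu=\Lambda'P$. For $T\subset\{1,\dots,m\}$, integration with respect to $\eta^{(T)}$ means summing the variables indexed by $T$ over distinct points of $\eta$. For $J\subset\{1,\dots,m\}$ define
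\begin{equation}\label{e:IJ}
I_J(f)=\sum_{T\subset J}(-1)^{|J\setminus T|}\int f\,d\big(\eta^{(T)}\otimes\nu^{J\setminus T}\big).
\end{equation}
This is a random function of the variables outside $J$.

\begin{proposition}\label{p:multiple}
For every $f\in L^2(P^m)$ we have $\E\|I_J(f)\|_2^2\le|J|!\,c_+^{|J|}\,\|f\|_2^2$.
\end{proposition}

For specific models, we verify the Lindeberg condition by separating finitely many long memory directions.

\begin{lemma}\label{l:crit}
Suppose that $S_n=\sum_{r=1}^kZ_{n,r}u_r+\sqrt n\,\Xi_n$, where $Z_{n,r}=O_P(n^{1-\gamma})$ for some $\gamma>0$, each $u_r$ is a fixed function in $\bigcap_{t<\infty}L^t(P)$, and $\Xi_n$ is tight in $L^q(P)$. Then \eqref{e:lind} holds.
\end{lemma}

For Gaussian processes such a representation comes from the Hermite expansion. For linear processes we apply the martingale argument of \cite{HH,W} to the predictive density. Let $\cK=L^2(\R^d,\omega\,dx)$, where $\omega(x)=(1+|x|)^\kappa$ if $q=1$ and $\omega=1/\psi$ if $q=2$. Write $\mathcal P_k=\E(\cdot\mid\cG_k)-\E(\cdot\mid\cG_{k-1})$.

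\begin{proposition}\label{p:hannan}
Under Assumption \ref{a:2}, the map $u\mapsto u/\psi_\infty$ is bounded from $\cK$ to $L^q(P)$, and each $g_r$ has moments of all orders under $P$. The $\cK$-valued variables
\[
V_j=\psi(\,\cdot-X_j+\eps_j)-\sum_{r=0}^K(-1)^r\nabla^r\psi_\infty\cdot y_{j,r}
\]
are centered and square integrable, and $\sum_{k\ge0}(\E\|\mathcal P_{-k}V_0\|_\cK^2)^{1/2}<\infty$.
\end{proposition}

\appendix
\section{Proofs of the general results}

\begin{proof}[Proof of Proposition \ref{p:poisson}]
For $j\le n$ and $t\ge0$ put
\[
a_j(t)=\int\exp\big\{h\big(x,\Lambda_{j-1}(x)+tp_j(x)\big)\big\}\,p_j(x)\,P(dx).
\]
Substituting $u=\Lambda_{j-1}(x)+tp_j(x)$ shows that the random variable in \eqref{e:exp} is the product over $j$ of
\[
\exp\Big(h(X_j,\Lambda_j(X_j))-\int_0^{e_j}(a_j(t)-1)\,dt\Big).
\]
Given $\cG_{j-1}$ and $e_1,\dots,e_{j-1}$, the variables $X_j$ and $e_j$ are independent, and $X_j$ has density $p_j$. The conditional mean of the $j$-th factor is therefore
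\[
\int_0^\infty a_j(v)\exp\Big(-\int_0^va_j(t)\,dt\Big)dv=1,
\]
because $a_j$ is bounded away from zero. Successive conditioning proves \eqref{e:exp}.

Now let $h$ vanish outside a set of finite $\mu$-measure. Integrating out $\Pi'$ and using \eqref{e:exp}, we get
\[
\E e^{\int h\,d\Pi}=\E\exp\Big(\int_\Theta h\,d\Pi+\int_{\Theta^c}(e^h-1)\,d\mu\Big)=\exp\int(e^h-1)\,d\mu .
\]
This is the Laplace functional of the Poisson process.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:crit}]
Property \eqref{e:lind} is preserved under sums, since
\[
|u+v|1_{\{|u+v|>2t\}}\le2|u|1_{\{|u|>t\}}+2|v|1_{\{|v|>t\}}.
\]
The sequence $\sqrt n\,\Xi_n$ has this property, because the $q$-th powers of the elements of a compact subset of $L^q(P)$ are uniformly integrable. For the other terms and $t>q/\gamma$,
\[
\big\|Z_{n,r}u_r1_{\{|Z_{n,r}u_r|>\delta n\}}\big\|_q^q\le(\delta n)^{q-t}|Z_{n,r}|^t\|u_r\|_t^t=O_P(n^{q-t\gamma})=o_P(1),
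\]
where we have assumed, as we may, that $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:strip}]
Since $\E p_1=1$ almost everywhere, $s\ge1$ almost everywhere. Consider the Hilbert space $L^2(s^{q-2}dP)$. It embeds continuously in $L^q(P)$, by the Cauchy--Schwarz inequality if $q=1$. The squared norm of $p_1$ in this space has mean $\int s^q\,dP<\infty$. For every orthogonal projection $Q$ of this space, $\E\|Q\Gamma_n\|^2=n\E\|Qp_1\|^2$. Applying this to the tails of an orthonormal basis proves the tightness of $\Gamma_n/\sqrt n$.

By the proof of Lemma \ref{l:crit}, $\Delta_n=\Lambda_n-n=S_n+\Gamma_n$ has property \eqref{e:lind}. If $\delta_n\ge n^{-1/4}$ tends to zero slowly enough, then
\[
\|\Lambda_n-\Lambda'\|_q\le\big\|\Delta_n1_{\{|\Delta_n|>\delta_nn\}}\big\|_q=o_P(\delta_n\sqrt n).
\]
Hence $m_n:=\mu(\Theta\triangle\Theta')=\|\Lambda_n-\Lambda'\|_1=o_P(\sqrt n)$. If $q=2$, we also have
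\[
m_n\le(\delta_nn)^{-1}\big\|\Delta_n1_{\{|\Delta_n|>\delta_nn\}}\big\|_2^2=o_P(1).
\]

Given $\cG_n$ and the $e_j$, the count $\Pi(\Theta'\setminus\Theta)$ is Poisson with mean at most $m_n$. It therefore has the asserted size. Next, $\Theta\setminus\Theta'=\Theta\cap\{u>c_+\}$. Formula \eqref{e:exp} with $h=t1_{\{u>c_+\}}$, $t>0$, gives
\[
\PP\big(\Pi(\Theta\setminus\Theta')\ge a,\ m_n\le b\big)\le\exp\{-ta+(e^t-1)b\}.
\]
For $q=1$ take $t=1$ and $a=2b=2\epsilon\sqrt n$, with $\epsilon>0$ arbitrary. For $q=2$ take $a=1$ and $b=e^{-t}$, and let first $n$ and then $t$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sandwich}]
The tightness is part of Proposition \ref{p:strip}. List the first coordinates of the points of $\Pi$ by increasing height as $X_1^*,X_2^*,\dots$. By Proposition \ref{p:poisson} they are i.i.d.\ with law $P$ and independent of the heights. Put
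\[
\tau_\pm=\Pi(\cX\times[0,c_\pm]),\qquad n_\pm=\lfloor(1\pm2\delta_n)n\rfloor .
\]
Since $\delta_n\ge n^{-1/4}$, we have $n_-\le\tau_-\le\tau_+\le n_+$ with probability tending to one. Together with Proposition \ref{p:strip} and $\cX\times[0,c_-]\subset\Theta'\subset\cX\times[0,c_+]$, this proves (ii).

For (i) we may take the admissibility constant to be $1$, so that $\|f\|_2\le1$ in both cases. We omit the index $\cF_n$ from the suprema, which are almost surely finite. For a region $C$, write $N_C(f)=\int_Cf(x)\,(\Pi-\mu)(dx,du)$. The middle term in (i) is $\|N_\Theta\|$. Proposition \ref{p:strip} and H\"older's inequality give
\begin{equation}\label{e:close}
\|N_\Theta-N_{\Theta'}\|=o_P(\sqrt n).
\end{equation}
As the functions are centered,
\begin{equation}\label{e:split}
M^*_{\tau_+}=N_{\Theta'}+N_{\Theta''}.
\end{equation}
Let $\hat f$ be any $\cA$-measurable random element of $\cF_n$. By \eqref{e:cond}, $N_{\Theta''}(\hat f)$ has conditional mean zero and conditional variance at most $c_+-c_-=2\delta_nn$. Thus $N_{\Theta''}(\hat f)=o_P(\sqrt n)$.

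For the upper bound, enumerate $\cF_n$ and let $\hat f$ be the first function with $|N_{\Theta'}(\hat f)|\ge\|N_{\Theta'}\|-1$. It is $\cA$-measurable, so \eqref{e:split} gives
\[
\|N_{\Theta'}\|\le\|M^*_{\tau_+}\|+o_P(\sqrt n).
\]

For the lower bound, let $\hat f$ be the first function with $|M^*_{\tau_-}(\hat f)|\ge\|M^*_{\tau_-}\|-1$. It depends only on the points of height at most $c_-$. It is therefore $\cA$-measurable and independent of the points above $c_-$. In
\[
N_{\Theta'}(\hat f)=M^*_{\tau_-}(\hat f)+N_{\cX\times(c_-,c_+]}(\hat f)-N_{\Theta''}(\hat f),
\]
each of the last two terms thus has second moment at most $2\delta_nn$. Hence
\[
\|M^*_{\tau_-}\|\le\|N_{\Theta'}\|+o_P(\sqrt n).
\]

Finally, let $k\le l$. Choosing a near-maximizer for $M_k^*$ in the same way yields
\begin{equation}\label{e:mono}
\|M_k^*\|\le\|M_l^*\|+1+|\zeta|,\qquad\text{where }\E\zeta^2\le l-k .
\end{equation}
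We condition on the heights and apply this to $(k,l)=(n_-,\tau_-)$ and $(\tau_+,n_+)$. Since $n_+-n_-=o(n)$, part (i) now follows from \eqref{e:close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:donsker}]
Put $\tilde M_n(f)=M_n(f)-\ip f{\Gamma_n}$. By \eqref{e:dec}, this is the process in the middle of Theorem \ref{t:sandwich}(i). The map $u\mapsto(\ip fu)_{f\in\cF}$ is bounded from $L^q(P)$ to $\ell^\infty(\cF)$. Hence $(M_n-\tilde M_n)/\sqrt n$ is tight in $\ell^\infty(\cF)$.

The lower bound of Theorem \ref{t:sandwich} applies to all sample sizes. Indeed, given $k$, let $n=n(k)$ be the least integer with $n_-\ge k$. Then $n/k\to1$, and \eqref{e:mono} gives
\begin{equation}\label{e:allk}
\|M_k^*\|_{\cF'}\le\|\tilde M_{n(k)}\|_{\cF'}+o_P(\sqrt k)
\end{equation}
for every $q$-admissible $\cF'$. Regular variation implies $b_k/b_n\to1$ whenever $k/n\to1$. Part (ii) follows from \eqref{e:allk} and the upper bound of Theorem \ref{t:sandwich}.

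For (i) we use \cite[Theorems 1.5.4 and 1.5.6]{VW}. Weak convergence is equivalent to convergence of the finite-dimensional distributions together with asymptotic tightness. When the marginals are tight, asymptotic tightness means the following: for every $\epsilon>0$ there is a finite partition of $\cF$ such that the largest oscillation within a cell exceeds $\epsilon$ with limiting upper probability less than $\epsilon$.

This oscillation is the supremum over the $q$-admissible class $\cF'=\{f-g:f,g\text{ in the same cell}\}$. By Theorem \ref{t:sandwich} and \eqref{e:allk}, $M_n^*/\sqrt n$ is asymptotically tight if and only if $\tilde M_n/\sqrt n$ is, and hence if and only if $M_n/\sqrt n$ is. The finite-dimensional distributions of $M_n^*/\sqrt n$ and $M_n/\sqrt n$ always converge, by the central limit theorem for stationary ergodic square integrable martingale differences \cite[Theorem 23.1]{Bi}. That theorem also gives the covariance.
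\end{proof}

\begin{proof}[Proof of Proposition \ref{p:counter}]
For $k\ge1$ take $4^k$ blocks of $16^k$ points each, and let $\cX$ be the disjoint union of all blocks. Put $\pi_k=7\cdot8^{-k}$ and $n_k=\lceil16^k/\pi_k\rceil$. At each time, one block of each level $k$ is active. It is redrawn uniformly with probability $n_k^{-2}$ per step, independently over the levels and in the stationary regime. Given the active blocks, the $X_j$ are independent; $X_j$ selects level $k$ with probability $\pi_k$ and is uniform on the active block of that level. Let $\cG_j$ contain the observations up to time $j$ and the active blocks up to time $j+1$. The system is mixing, and $\|s\|_2^2=\sum_k4^k\pi_k<\infty$.

Let $\cF$ consist of the centered indicators of all subsets of single blocks. For a block $C$ of level $k$, put $L_C=\sum_{x\in C}|M_n^*(1_{\{x\}}-P\{x\})|$. Then
\[
\E L_C\le(n|C|P(C))^{1/2}=(7n\,2^{-k})^{1/2},
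\]
and $\Var L_C\le2nP(C)$ by the Efron--Stein inequality. The supremum of $L_C/\sqrt n$ over all blocks of level at least $k_0$ therefore has mean at most
\[
(7\cdot2^{-k_0})^{1/2}+\Big(2\sum_{k\ge k_0}\pi_k\Big)^{1/2}.
\]
This tends to zero as $k_0\to\infty$, and the lower levels contribute finitely many functions. So $\cF$ is Donsker.

With probability tending to one, the active block of level $k$ does not change up to time $n_k$. Each of its points is then chosen with probability about $1/n_k$ per step. By Chebyshev's inequality, at least $16^k/3$ of them remain unvisited, with probability tending to one. The set of these points shows that $\|M_{n_k}\|_\cF\ge16^k/3$. Since $16^k/\sqrt{n_k}\to\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:multiple}]
Let $\bar\eta$ be the projection of $\Pi|_{\cX\times[0,c_+]}$ to $\cX$. It is a Poisson process with intensity $c_+P$. Define $\bar I_J(f)$ by \eqref{e:IJ} with $(\bar\eta,c_+P)$ in place of $(\eta,\nu)$. This is the multiple Wiener--It\^o integral of $f$ in the variables $J$. By its isometry \cite[Chapter 12]{LP} and Fubini's theorem,
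\[
\E\|\bar I_J(f)\|_2^2\le|J|!\,c_+^{|J|}\|f\|_2^2 .
\]
By \eqref{e:cond}, given $\cA$, the process $\bar\eta-\eta$ is Poisson with intensity $c_+P-\nu$. Its factorial moment measures are the powers of this intensity. Hence
\[
\E(\bar\eta^{(T)}\mid\cA)=\sum_{T'\subset T}\eta^{(T')}\otimes(c_+P-\nu)^{T\setminus T'}.
\]
Insert this in $\bar I_J(f)$ and sum over $T$ for fixed $T'$. Each variable in $J\setminus T'$ is then integrated against $(c_+P-\nu)-c_+P=-\nu$. Thus $\E(\bar I_J(f)\mid\cA)=I_J(f)$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:U}]
(i) By Proposition \ref{p:strip}, $\eta=\sum_{j\le n}\delta_{X_j}$ on an event that does not depend on $f$ and has probability tending to one. On this event, inclusion--exclusion in \eqref{e:IJ} gives
\[
U_n(f)=\sum_{J\subset\{1,\dots,m\}}\big\langle I_J(f),(\Lambda')^{\otimes J^c}\big\rangle .
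\]
For $f\in\cH$, the function $I_J(f)$ lies almost surely in $\bigotimes_{i\notin J}\cH_i$. Therefore
\[
|U_n(f)|\le\sum_J\|I_J(f)\|_2\prod_{i\notin J}\|Q_i\Lambda'\|_2 .
\]
Since $Q_i$ annihilates constants,
\[
\|Q_i\Lambda'\|_2\le\|Q_iS_n\|_2+\|\Gamma_n\|_2+\|\Lambda_n-\Lambda'\|_2=O_P(b_{n,i}).
\]
By Proposition \ref{p:multiple}, $\|I_J(f)\|_2=O_P(n^{|J|/2})$, with bounds that are uniform in $\|f\|_2\le1$. This proves (i).

(ii) M\"obius inversion over the partitions $\sigma$ of $\{1,\dots,m\}$ gives
\begin{equation}\label{e:moebius}
U_n(h_1\otimes\dots\otimes h_m)=\sum_\sigma\prod_{C\in\sigma}\Big((-1)^{|C|-1}(|C|-1)!\sum_{j=1}^n\prod_{i\in C}h_i(X_j)\Big).
\end{equation}
For $C=\{i,k\}$, the inner sum is $n\ip{h_i}{h_k}+o_P(n)$ by the ergodic theorem. For $|C|\ge3$ it is $o_P(n^{|C|/2})$, because $\max_{j\le n}|h_i(X_j)|=o_P(\sqrt n)$. This proves the convergence for finite sums of product kernels.

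On these kernels, which are dense in $\cH$, the bound (i) passes to the limit. So $I$ is uniformly continuous in probability there and extends uniquely to $\cH$. Given $f\in\cH$, choose such kernels $f_k\to f$ and apply (i) to $f-f_k$. The approximation theorem \cite[Theorem 4.2]{Bi} then gives $U_n(f)/\bar b_n\dto I(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:banach}]
Choose a countable norming set $\{\ell_i\}$ in the unit ball of $B^*$. The class $\cF=\{\ell_i\circ G\}$ is $2$-admissible. We have $T_G=T_GQ$, and by \eqref{e:dec} the $B$-valued variable
\[
M_n(G):=\sum_{j=1}^nG(X_j)-T_GQS_n
\]
has norm $\|M_n\|_\cF$. By Theorem \ref{t:donsker}(ii), condition \eqref{e:wlln} is equivalent to $M_n(G)=o_P(b_n)$. Since $T_GQS_n/b_n\dto T_GZ$, it is sufficient for convergence to $T_GZ$.

Conversely, if the normalized sums converge, then $M_n(G)/b_n$ is tight in $B$. For each $\ell\in B^*$, the martingale $\ell(M_n(G))$ has variance $O(n)=o(b_n^2)$. Every limit point is thus zero, and \eqref{e:wlln} follows.
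\end{proof}

\section{Proofs for Gaussian and linear processes}

\begin{proof}[Proof of Proposition \ref{p:gauss}]
The covariances tend to zero, so the process is ergodic. We may enlarge $K$ to any integer $K\ge2$. Put $\hat X_j=\E(X_j\mid\cG_{j-1})$ and $c_k=\|\Cov(\hat X_0,\hat X_k)\|$, using the operator norm. Non-determinism gives $c_k\le c_0<1$. It also shows that $p_j$ exists and lies in $L^2(P)$. For $k\ge0$,
\[
\Cov(\hat X_0,\hat X_k)=\Cov(X_0,X_k)-\Cov(X_0-\hat X_0,X_k).
\]
The last term is square summable by Bessel's inequality, since the prediction errors are orthogonal. Hence $\sum_kc_k^K<\infty$.

Let $h_\alpha$ be the orthonormal Hermite basis of $L^2(P)$. The variable $h_\alpha(X_j)$ is a multiple Wiener integral of order $|\alpha|$. Conditioning on $\cG_{j-1}$ projects each tensor factor of its kernel. The covariance of $\ip{p_i}{h_\alpha}$ and $\ip{p_j}{h_\alpha}$ is thus the quadratic form of $\Cov(\hat X_i,\hat X_j)^{\otimes|\alpha|}$ at a unit vector. Its modulus is at most $c_{|i-j|}^{|\alpha|}$. It follows that $\|s\|_2^2\le\sum_\alpha c_0^{|\alpha|}<\infty$ and, for $\alpha\ne0$,
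\[
\E\ip{S_n}{h_\alpha}^2\le2n\sum_{k<n}c_k^{|\alpha|}.
\]
By H\"older's inequality the right side is $O(n^{2-1/K})$. For $|\alpha|\ge K$ it is at most $Cnc_0^{|\alpha|-K}$, which is summable in $\alpha$. Consequently
\begin{equation}\label{e:herm}
S_n=\sum_{1\le|\alpha|<K}\ip{S_n}{h_\alpha}h_\alpha+\sqrt n\,\Xi_n
\end{equation}
with $\Xi_n$ tight in $L^2(P)$, and Lemma \ref{l:crit} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:gauss}]
(i) By \cite{DM,T}, $b_n$ is regularly varying with index $H$, and $b_n^{-1}\sum_{j\le n}h_r(X_j)\dto Z_r$. For $k>r$ we have
\[
\Var\sum_{j\le n}h_k(X_j)=\sum_{i,j\le n}\Cov(X_i,X_j)^k=o(b_n^2).
\]
By \eqref{e:dec}, $\ip{S_n}{h_k}=\sum_{j\le n}h_k(X_j)+O_P(\sqrt n)$. Let $Q$ project onto the closed span of $h_r,h_{r+1},\dots$. Then \eqref{e:herm} with $K>r$ gives
\begin{equation}\label{e:QS}
QS_n/b_n\dto Z_rh_r\quad\text{in }L^2(P).
\end{equation}
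Now apply Theorem \ref{t:banach}.

(ii) Assume \eqref{e:wlln}, and let $(X_j^{**})$ be an independent copy of $(X_j^*)$. L\'evy's inequality gives $\max_{j\le n}\|G(X_j^*)-G(X_j^{**})\|=o_P(b_n)$, which implies the tail condition.

Conversely, let $B$ have type $t>1/H$ and put $Y=\|G(X_1)\|$. The tail condition says that $\PP(Y>y)$ is of smaller order than the reciprocal of an asymptotic inverse of $(b_n)$. This inverse is regularly varying with index $1/H\in(1,t)$. Karamata's theorem yields
\[
n\E Y1_{\{Y>b_n\}}=o(b_n),\qquad n\E Y^t1_{\{Y\le b_n\}}=o(b_n^t).
\]
Truncation at $b_n$ and the type inequality now give \eqref{e:wlln}.

(iii) Put $t=t(B)<2$. By the Maurey--Pisier theorem \cite{MP}, for every $N$ there are vectors $x_1,\dots,x_N$ in the unit ball of $B$ with $\|\sum_ia_ix_i\|\ge\frac12(\sum_i|a_i|^t)^{1/t}$ for all real $a_i$. Partition $\R$ into sets $C_k$ with $P(C_k)=2^{-k}$. As $1/t>H$, we can choose $n_k\ge4^k$ with $\frac12(2^{-k-1}n_k)^{1/t}\ge b_{n_k}$. On $C_k$, let $G_0$ be uniformly distributed over $\pm x_1,\dots,\pm x_N$, using the vectors for $N=n_k^3$.

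With probability tending to one, at least $2^{-k-1}n_k$ of the points $X_1^*,\dots,X^*_{n_k}$ fall into $C_k$, and all of these use different indices $i$. The sum of their values under $G_0$ then has norm at least $b_{n_k}$. The sum of the other values is conditionally symmetric. So the total has norm at least $b_{n_k}$ with probability at least $\frac12-o(1)$, and $G_0$ violates \eqref{e:wlln}.

For $x\ne0$, the function $G=G_0-\sum_{k=1}^rh_kT_{G_0}h_k+h_rx$ has rank $r$, and its norm has all moments. The correction changes the independent sums by $O_P(\sqrt n)$. Hence $G$ violates \eqref{e:wlln} as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:hannan}]
\emph{Step 1: moments.} Put $w(x)=(1+|x|)^{\kappa/2}$ if $q=1$ and $w(x)=e^{\lambda|x|/2}$ if $q=2$. Then $w(x+y)\le w(x)w(y)$ and $\psi\in\cK$. Translations form a strongly continuous group on $\cK$, and translation by $x$ has norm at most $w(x)$. With $v_k=A_k\eps_{-k}$, we claim that
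\begin{equation}\label{e:mom}
\sup_{I\subset\{1,2,\dots\}}\E\, w\Big(\sum_{k\in I}v_k\Big)^2<\infty,\qquad\sup_{k\ge1}\E(1+|\eps_{-k}|)^4w(v_k)^2<\infty .
\end{equation}
The second bound is immediate from Assumption \ref{a:2}. For $q=1$, the first follows from the Marcinkiewicz--Zygmund inequality. For $q=2$, choose $\lambda''>\lambda$ with $\lambda''\sup_{k\ge1}\|A_k\|<\lambda'$. The function $e^{\lambda|x|}$ is bounded by a finite sum of functions $e^{\lambda''u\cdot x}$ with $|u|=1$. As $v_k$ is centered, $\E e^{\lambda''u\cdot v_k}\le e^{C\|A_k\|^2}$, and independence gives the claim.

The boundedness of $u\mapsto u/\psi_\infty$ follows from $\int\omega^{-1}dx<\infty$ if $q=1$. If $q=2$, it follows from $\psi_\infty\ge\psi\E e^{-\lambda|X_0-\eps_0|}$.

\emph{Step 2: smoothness.} For $1\le k\le\infty$, let $\psi_k$ be the density of $\sum_{i<k}v_i$. Let $i_1<i_2<\dots$ be the positive indices of invertible coefficients. For $k>i_r$, we differentiate $r$ different factors of the convolution once each and obtain
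\[
\nabla^r\psi_k=\E\Big[\psi\Big(\cdot-\sum_{1\le i<k}v_i\Big)\bigotimes_{t=1}^rA_{i_t}^{-\top}\frac{\nabla\psi}{\psi}(\eps_{-i_t})\Big].
\]
For $k=\infty$, this exhibits $g_r(X_0)$ as a conditional expectation of a product of scores. So $g_r$ has all moments. By \eqref{e:mom} and the Cauchy--Schwarz inequality, $\nabla^r\psi_k$ is bounded in $\cK$, uniformly in $k>i_r$.

Put $\phi_k(x)=\psi_k(\cdot-x)$. For $k>i_{K+2}$, the map $\phi_k:\R^d\to\cK$ is thus $K+2$ times continuously differentiable, with
\begin{equation}\label{e:deriv}
\|\nabla^r\phi_k(x)\|\le Cw(x),\qquad0\le r\le K+2 .
\end{equation}
These bounds and \eqref{e:mom} also show that $V_0$ is square integrable. It is centered because $\E\psi(\cdot-X_0+\eps_0)=\psi_\infty$.

\emph{Step 3: a recursion.} Let $W_k=\sum_{i\ge k}v_i$. Let $y_r^{(k)}=\E(y_{0,r}\mid\cG_{-k})$; it is the part of $y_{0,r}$ in which all indices are at least $k$. For $k>i_{K+2}$ and $0\le l\le K+1$ define
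\[
F_k^l=\nabla^l\phi_k(W_k)-\sum_{r=0}^{K-l}\nabla^{l+r}\phi_\infty(0)\cdot y_r^{(k)} .
\]
Then $F_k^0=\E(V_0\mid\cG_{-k})$. For $l\le K$, the sequence $(F_k^l)_k$ is a centered reverse martingale. By Kolmogorov's zero--one law it tends to zero in mean square.

Since $y_r^{(k)}-y_r^{(k+1)}=v_k\otimes y_{r-1}^{(k+1)}$, we have for $l\le K$
\begin{equation}\label{e:rec}
F_k^l-F_{k+1}^l=F_{k+1}^{l+1}\cdot v_k+\varrho_k^l .
\end{equation}
To describe the error, write $u=\nabla^l\phi_k$ and $x=W_{k+1}$. Let $\E'$ integrate over an independent copy $v'$ of $v_k$. Since $\nabla^l\phi_{k+1}(x)=\E'u(x+v')$ and $\E'v'=0$,
\begin{align*}
\varrho_k^l={}&[u(x+v_k)-u(x)-\nabla u(x)\cdot v_k]-\E'[u(x+v')-u(x)-\nabla u(x)\cdot v']\\
&-\E'[\nabla u(x+v')-\nabla u(x)]\cdot v_k .
\end{align*}
Let $\|\cdot\|_*$ denote the root mean square norm. Taylor's formula, \eqref{e:deriv}, \eqref{e:mom} and the independence of $x$ and $v_k$ give $\|\varrho_k^l\|_*\le C\|A_k\|^2\le Ck^{-1-D}$.

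\emph{Step 4: induction.} We show by downward induction on $l$ that
\[
\|F_k^l\|_*\le C\big(k^{-(K+1-l)D/2}+k^{-1/2-D}\big).
\]
For $l=K+1$ this follows from \eqref{e:deriv} and \eqref{e:mom}. Suppose it holds for $l+1$. Since $v_k$ is independent of $F_{k+1}^{l+1}$, formula \eqref{e:rec} gives
\begin{equation}\label{e:incr}
\|F_k^l-F_{k+1}^l\|_*\le C\big(k^{-1/2-(K+1-l)D/2}+k^{-1-D}\big).
\end{equation}
Summing the squares of these orthogonal increments proves the claim for $l$. For $l=0$, the left side of \eqref{e:incr} is $\|\mathcal P_{-k}V_0\|_*$. It is summable because $(K+1)D>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:linear}]
We have $p_j=\psi(\cdot-X_j+\eps_j)/\psi_\infty$. By \eqref{e:mom}, $\|s\psi_\infty\|_\cK^2\le\E\|\psi(\cdot-W_1)\|_\cK^2<\infty$, so $s\in L^q(P)$. By the definition of $V_j$,
\begin{equation}\label{e:Sn}
S_n=\sum_{r=1}^Kg_r\cdot Y_{n,r}+\sqrt n\,\Xi_n,\qquad\Xi_n=\frac1{\sqrt n\,\psi_\infty}\sum_{j=1}^nV_j .
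\end{equation}
Write $\sum_jV_j=\sum_{k\ge0}\sum_j\mathcal P_{j-k}V_j$. Each inner sum has orthogonal terms. For any orthogonal projection $Q$ of $\cK$ it follows that
\[
\Big\|Q\sum_{j\le n}V_j\Big\|_*\le\sqrt n\sum_{k\ge0}\|Q\mathcal P_{-k}V_0\|_* .
\]
Apply this to the tails of an orthonormal basis. By Proposition \ref{p:hannan} and dominated convergence, $n^{-1/2}\sum_jV_j$ is tight in $\cK$. Hence $\Xi_n$ is tight in $L^q(P)$.

Products over different sets of innovations are orthogonal, and $\sum_k\|A_k\|\|A_{k+h}\|\le C(1+h)^{-D}$. Therefore
\begin{equation}\label{e:Y}
\E|Y_{n,r}|^2\le C\sum_{i,j\le n}(1+|i-j|)^{-rD}=O(n^{2-D}).
\end{equation}
Lemma \ref{l:crit} now gives Assumption \ref{a:1}.

(i) By \eqref{e:dec} and \eqref{e:Sn}, $R_n(f)=M_n(f)+\sqrt n\ip f{\Xi_n}$. Thus $R_n/\sqrt n$ is asymptotically tight if and only if $M_n/\sqrt n$ is. By Theorem \ref{t:donsker}, this happens if and only if $\cF$ is Donsker.

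For the finite-dimensional distributions we use Hannan's theorem \cite{H}. It states that $n^{-1/2}\sum_{j\le n}\zeta_j$ is asymptotically normal if $\zeta_j$ is a stationary, centered, square integrable function of $(\eps_i)_{i\le j}$ with $\sum_k\|\mathcal P_{-k}\zeta_0\|_*<\infty$. The $j$-th summand of $R_n(f)$ is a martingale difference plus $\ip f{V_j/\psi_\infty}$, so Proposition \ref{p:hannan} verifies this condition. The Cram\'er--Wold device completes the proof.

(ii) Here $Y_{n,1}=\sum_{j\le n}X_j$. By \cite{Da}, $b_n\sim c'n^{1-D/2}$ with $c'>0$, and $Y_{n,1}/b_n\dto Z$. By \eqref{e:Y}, $Y_{n,r}=o_P(b_n)$ for $r\ge2$. Hence, uniformly over $\cF$,
\[
\sum_{j=1}^nf(X_j)=\ip f{g_1}Y_{n,1}+M_n(f)+o_P(b_n).
\]
For each $f$, $M_n(f)=o_P(b_n)$. Weak convergence is therefore equivalent to asymptotic tightness of $M_n/b_n$, and so to $\|M_n\|_\cF=o_P(b_n)$. Theorem \ref{t:donsker}(ii) concludes the proof.
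\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dcov}]
By symmetry of the average, $T_n$ does not change when a function of the form $u(x)+u(y)$ is added to $k$ or $l$. We may thus assume that both kernels are centered in each variable. Let $\cH_1$ and $\cH_2$ be the centered functions of the first and of the second coordinate. Let $\cH_{12}\subset L^2_0(P)$ be the closed span of their products. With $(n)_m=n(n-1)\cdots(n-m+1)$,
\[
T_n=\frac{U_n(f_2)}{(n)_2}-2\frac{U_n(f_3)}{(n)_3}+\frac{U_n(f_4)}{(n)_4}.
\]
The kernels $f_2,f_3,f_4$ correspond to $k_{12}l_{12}$, $k_{12}l_{13}$ and $k_{12}l_{34}$. They lie in $\cH_{12}^{\otimes2}$, $\cH_{12}\otimes\cH_1\otimes\cH_2$ and $\cH_1^{\otimes2}\otimes\cH_2^{\otimes2}$, respectively.

Consider an entry of $g_r$ with $r_1$ derivatives in the first coordinate and $r_2$ in the second. Since $\psi_\infty$ is a product, this entry lies in $\cH_1$ if $r_2=0$, in $\cH_2$ if $r_1=0$, and in $\cH_{12}$ otherwise. The matching entry of $Y_{n,r}$ satisfies the first bound in \eqref{e:Y} with $r_1D_1+r_2D_2$ in place of $rD$. By \eqref{e:Sn}, Theorem \ref{t:U} applies with
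\[
b_{n,1}=n^{1-D_1/2},\qquad b_{n,2}=n^{1-D_2/2},\qquad b_{n,12}=\max\{\sqrt n,\ n^{1-(D_1+D_2)/2}\}.
\]

(i) By Theorem \ref{t:U}(i), the last two terms of $T_n$ are $O_P(n^{-(1+D_1+D_2)/2})=o_P(1/n)$. If $r_1,r_2\ge1$, the matching entry of $\mathcal P_{-k}y_{0,r}$ has root mean square $O(k^{-(1+D_1+D_2)/2})$, which is summable. Hannan's theorem therefore gives joint Gaussian limits for $n^{-1/2}\sum_jh(X_j)$, $h\in\cH_{12}$. Theorem \ref{t:U}(ii) yields $nT_n\dto I(f_2)$.

(ii) Put $L_i=\sum_{j\le n}X_j^{(i)}$ for $i=1,2$, and $L_{12}=\sum_{j\le n}X_j^{(1)}X_j^{(2)}$. Let $g^{(12)}(x)=g^{(1)}(x_1)g^{(2)}(x_2)$. The sum of the two mixed entries of $Y_{n,2}$ differs from $L_{12}$ only by the terms with equal lags. These form the partial sum of a linear process with absolutely summable coefficients, so they are $O_P(\sqrt n)$. By \eqref{e:dec}, \eqref{e:Sn} and the variance bounds above,
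\[
\sum_{j\le n}h(X_j)=\ip h{g^{(i)}}L_i+o_P(b_{n,i}),\qquad h\in\cH_i,\quad i\in\{1,2,12\},
\]
with $L_i=O_P(b_{n,i})$. All three rates are of larger order than $\sqrt n$. For product kernels $f\in\cH_{i_1}\otimes\dots\otimes\cH_{i_m}$, formula \eqref{e:moebius} thus gives
\[
U_n(f)=\ip f{g^{(i_1)}\otimes\dots\otimes g^{(i_m)}}\,L_{i_1}\cdots L_{i_m}+o_P(\bar b_n).
\]
By Theorem \ref{t:U}(i) this extends to all kernels in the tensor product. For each of $f_2,f_3,f_4$, the coefficient equals $c=\ip k{g^{(1)}\otimes g^{(1)}}\ip l{g^{(2)}\otimes g^{(2)}}$. Consequently
\[
T_n=c\Big(\frac{L_{12}}n-\frac{L_1L_2}{n^2}\Big)^2+o_P(n^{-D_1-D_2}),
\]
and the expression in parentheses is $\operatorname{cov}_n$.
\end{proof}

\end{document}
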